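# Tight Complexity Bounds for Counterfactual Scenarios in Automated Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual scenario explains a planning problem by showing the cheapest way to edit it so that some plan, or every plan, satisfies an LTL$_f$ formula. Gigante, Leofante and Micheli, who introduced the notion, left the universal problem for edits of action preconditions between PSPACE and NEXP$^{\mathrm{NP}}$. We close this gap. Let the edit budget be written in binary. If plans may not revisit a state, as their definition stipulates, the problem is NEXP$^{\mathrm{NP}}$-complete. If plans may revisit states, it is NEXP-complete. Each lower bound holds for one fixed formula and for problems whose preconditions and goal are conjunctions of literals. With arbitrary goal formulae, the second already holds for the requirement "$p$ is true at the end". We also show that the existential problem for preconditions, previously reported to be PSPACE-complete, is NEXP-complete under both conventions when the budget is binary and the formula is part of the input. Finally, without revisits, the existential and universal problems for edits of the initial state or the goal are NEXP-complete and coNEXP-complete, respectively.

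## 1 Introduction

When a planner returns an unwelcome plan, or no plan at all, the cause often lies in the model it was given. A useful explanation then tells the user what would have to be different in that model.

Gigante, Leofante and Micheli (2025) formalised such explanations as *counterfactual scenarios*. The user supplies a planning problem $P$ and an LTL$_f$ formula $\psi$. An *existential* scenario is a problem closest to $P$ in which some plan satisfies $\psi$. A *universal* scenario is a closest solvable problem in which every plan does. The edits may concern the initial state, the goal or the action preconditions, which gives six decision problems. Gigante et al. report five of them to be PSPACE-complete. For the sixth, universal scenarios under edits of preconditions, they prove PSPACE-hardness and membership in NEXP$^{\mathrm{NP}}$, and leave the exact complexity open.

The answer depends on what counts as a plan. Their definition keeps only plans that visit no state twice, whereas their polynomial-space algorithms range over all plans. The choice does not affect solvability, but it does affect which temporal formulae hold. We therefore study both readings.

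**Contributions.** With the budget written in binary, we prove the following.

1. The open problem is NEXP$^{\mathrm{NP}}$-complete for loop-free plans (Theorem 4) and NEXP-complete for unrestricted plans (Theorem 3). Each lower bound holds for STRIPS problems, with negative literals allowed, and one fixed formula. If the goal may be any propositional formula, NEXP-hardness holds for $\Box\Diamond p$.
2. The existential problem for preconditions is NEXP-complete under both readings (Theorems 1 and 2). Its reported PSPACE bound thus fails unless PSPACE = NEXP. For unrestricted plans, we recover that bound when the formula is fixed or the budget is unary (Proposition 2).
3. For loop-free plans, the other four problems are NEXP-complete or coNEXP-complete (Theorem 1).

The main obstacle is that an edit can also weaken a precondition. A few such edits allow a plan to skip any long computation encoded in the problem, and a fixed formula sees too few fluents to check the preconditions itself. Our main tool is an encoding in which the formula only enforces a fixed rhythm, and a plan that keeps the rhythm but ignores a precondition must repeat a state.

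**Related work.** Changing a planning problem to obtain or exclude plans has a long history, surveyed by Pozanco, Borrajo and Veloso (2026). Göbelbecker et al. (2010) change the initial state to restore solvability, Lin et al. (2025) repair domains against example plans, and Pozanco et al. (2026) edit actions to make a task unsolvable. These works count syntactic changes. For preconditions, Gigante et al. count changed truth assignments, so an optimal repair can have exponential size. We know of no later improvement of their bounds.

Several related problems are understood for explicitly given graphs. Repairing a Kripke structure against a CTL formula is NP-complete (Attie and Saklawi 2007), and so is finding a simple path whose label belongs to a regular language (Mendelzon and Wood 1995). Our graph gadgets adapt three ideas from this setting. We encode assignments by paths that occupy the vertices of false literals, as in reductions to disjoint paths (Fortune, Hopcroft and Wyllie 1980). We encode covering by cuts that must preserve a connection, following Duan and Xu (2014). We use a tight deletion budget to encode an outer quantifier, as in $\Sigma^p_2$-hardness proofs for interdiction (Grüne and Wulf 2025; Klimm and Matuschke 2026). Succinct inputs commonly raise such bounds by one exponential (Papadimitriou and Yannakakis 1986), but here this requires the obstacle above to be removed first.

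**Structure of the paper.** Section 2 illustrates the roles of loops and weakening. Section 3 gives background, and Section 4 defines the decision problems. Section 5 develops our encodings, which Section 6 uses to prove the bounds. Sections 7 and 8 discuss consequences and open questions.

## 2 A motivating example

A small delivery domain is enough to separate the two readings.

**Example 1.** A truck starts at a depot and must end at a shop. One-way roads lead from the depot to a square, from the square to a garage, from the garage back to the square, and from the square to the shop. For each road, `drive(x,y)` requires the truck to be at `x` and places it at `y` and nowhere else. The only loop-free plan goes straight through the square. Enforcing $\Box\neg\mathtt{garage}$ on all loop-free plans therefore costs nothing. Enforcing it on all plans costs one edit, which disables the move to the garage.

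Universal scenarios may also have to weaken preconditions.

**Example 2.** Suppose that every plan must satisfy $\Diamond\mathtt{garage}$. Disabling moves cannot achieve this, because every plan contains the two moves of the direct route. However, two edits at the depot suffice: disable `drive(depot,square)` and enable `drive(square,garage)`. The truck now jumps from the depot to the garage.

Our reductions must rule out such jumps. The last example concerns the way costs are counted.

**Example 3.** Give `drive(square,garage)` the precondition $\bot$, and ask for some plan, possibly with loops, that satisfies $\Diamond(\mathtt{garage}\land\bigcirc\Diamond\mathtt{garage})$. It is enough to enable the action at the square. The cost is one, although every such plan uses the action at least twice.

Thus a plan can pay for a transition once and reuse it later. This is what makes existential scenarios hard when loops are allowed.

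## 3 Preliminaries

**Definition 1 (Planning problem).** A *planning problem* $P=\langle F,A,I,G\rangle$ has Boolean fluents $F$, actions $A$, an initial state $I$ and a propositional goal $G$. A *state* is a truth assignment to $F$. Each action $a$ has a propositional precondition $\mathrm{pre}_a$ and a consistent set $\mathrm{eff}_a$ of assignments $f:=\top$ or $f:=\bot$. The problem is *STRIPS* if its preconditions and its goal are conjunctions of literals.

For any state $\sigma$, let $a(\sigma)$ be the result of applying $\mathrm{eff}_a$ to $\sigma$. The *transition* $(\sigma,a)$ leads from $\sigma$ to $a(\sigma)$, and it is *enabled* if $\sigma\models\mathrm{pre}_a$. We write $P^\top$ for $P$ with every precondition replaced by $\top$.

**Definition 2 (Plan).** An *execution* is a sequence of consecutive enabled transitions starting at $I$. It is a *plan* if its last state satisfies $G$, and it is *loop-free* if no state occurs in it twice.

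We use LTL$_f$ with its standard semantics, where $\bigcirc$ is the strong next operator (De Giacomo and Vardi 2013). An execution satisfies a formula if its sequence of states does, and this can be checked in polynomial time. Every formula can be translated in exponential time into an equivalent nondeterministic finite automaton. Whether $P$ has a plan satisfying $\psi$, with loops allowed, is decidable in polynomial space by reduction to LTL$_f$ satisfiability (see Gigante et al. 2025, Proposition 1).

All reductions are polynomial-time many-one, and they start from succinct formulae. A *succinct 3CNF* $\varphi$ has variables $x_0,\dots,x_{N-1}$ and clauses numbered $0,\dots,M-1$. It is given by $N,M\ge1$ in binary and a circuit that computes the $k$-th literal $\lambda_{j,k}$ of clause $j$, for $k\in\{1,2,3\}$. We write $(i,b)$ for the literal "$x_i=b$".

**Proposition 1 (Standard).**

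1. *Satisfiability of succinct 3CNFs is NEXP-complete.*
2. *Given a succinct 3CNF $\varphi$ and $E\le N$ in binary, it is NEXP$^{\mathrm{NP}}$-hard to decide whether some assignment to $x_0,\dots,x_{E-1}$ has no extension satisfying $\varphi$.*

*Proof.* For the first item, see Papadimitriou and Yannakakis (1986) and Papadimitriou (1994, Chapter 20). For the second, take a language in NEXP$^{\mathrm{NP}}$. There is a deterministic machine, running in time exponential in $|w|$, such that $w$ belongs to the language iff for some $\xi$ and all $\eta$ the machine accepts $(w,\xi,\eta)$ (Lück 2016, Lemma 7). By padding, $\xi$ and $\eta$ are bit strings of a fixed exponential length. The tableau construction behind the first item gives a succinct 3CNF that describes the rejecting computations on $w$, with $\xi$ stored in its first variables. An assignment $\xi$ has no satisfying extension iff the machine accepts for every $\eta$. ∎

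We call $\varphi$ *padded* if it contains $x_i\lor\neg x_i\lor\neg x_i$ for every $i$. Padding preserves succinctness and satisfiability. A padded formula is satisfiable iff some set of at most $N$ literals meets every clause, since such a set contains exactly one literal of each variable.

## 4 Counterfactual Scenarios with and without Loops

Gigante et al. define the cost of a modified problem $P'$ as the least number of unit edits leading from $P$ to $P'$. For their three classes of edits, this amounts to the following.

**Definition 3 (Edits and costs).**

- Under $C_{\mathit{init}}$, only the initial state changes. The cost is the number of fluents flipped.
- Under $C_{\mathit{goal}}$, only the goal changes. The cost is the number of states that satisfy exactly one of the two goals.
- Under $C_{\mathit{act}}$, only preconditions change. The cost is the number of transitions enabled in exactly one of the two problems.

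Under the *loop-free reading*, $\Pi_P$ is the set of loop-free plans of $P$. Under the *unrestricted reading*, it is the set of all plans. A shortest plan is loop-free, so the readings agree on whether $\Pi_P$ is empty.

**Definition 4 (Scenario existence).** A modified problem $P'$ is an *$\exists$-solution* for $\psi$ if some plan in $\Pi_{P'}$ satisfies $\psi$. It is a *$\forall$-solution* if $\Pi_{P'}\neq\emptyset$ and every plan in $\Pi_{P'}$ satisfies $\psi$. A *scenario* is a solution of least cost. Given $P$, $\psi$ and a budget $K\ge0$, the problems $\mathrm{CSEP}_\exists(C)$ and $\mathrm{CSEP}_\forall(C)$ ask whether a solution of the respective kind has cost at most $K$ under $C$.

We mark the two readings with the superscripts $\mathrm{lf}$ and $\mathrm{all}$. Gigante et al. do not fix an encoding of $K$. We use binary, and treat unary budgets in Proposition 2.

## 5 Concrete Encodings of Graphs

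This section turns exponentially large graphs into planning problems that weakening cannot shortcut. To see why care is needed, take any execution of $P^\top$ and keep, for each fluent, only the last action that assigns it. The result reaches the same state in at most $|F|$ steps. Enabling so short a path and disabling every exit from it takes at most $(|F|+1)|A|$ edits. The formula must therefore reject these short paths.

**Succinct graphs.** A *succinct graph* $H$ has vertex set $\{0,1\}^n$ and two distinct vertices $s,t$. We assume that no arc enters $s$ and that $t$ is reachable from $s$. A circuit of fan-in at most two maps each vertex to its three successors and to at most one of the *colours* $r,\alpha,\beta,\mu$. Parallel arcs are allowed. In our descriptions, all omitted arcs lead to an uncoloured dead vertex whose arcs are self-loops. Each graph we describe has polynomial-time computable successors and colours, so its circuit can be built in polynomial time.

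A walk satisfies a formula if its sequence of colours does. We only need Boolean combinations of $\Box\neg r$ and

$$\mathit{acc}:=\neg\beta\;\mathcal U\;(\mu\land\Box\neg\alpha),$$

which we call *colour formulae*. The formula $\mathit{acc}$ says that some $\mu$ has no $\beta$ before it and no $\alpha$ after it. Colour formulae are unaffected by inserting uncoloured positions or repeating a position. In planning problems, the four colours are fluents.

**Definition 5 (Simulation).** A problem $P$ *simulates* $H$ if the enabled transitions at its reachable states can be partitioned into nonempty simple paths $Q_x$, one for each vertex or arc $x$ reachable from $s$, such that:

1. The paths of distinct vertices share no state. The path of an arc from $v$ to $w$ leads from the last state of $Q_v$ to the first state of $Q_w$, and its inner states lie on no other path.
2. The path $Q_s$ starts at $I$, and the last state of $Q_t$ is the only reachable goal state.
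3. The first state of $Q_v$ has no colour, and its last state has the colour of $v$, if any. No other colour occurs on $Q_v$ or on the paths of the arcs leaving $v$.

Concatenating the paths $Q_x$ gives a bijection between the $s$–$t$ walks of $H$ and the plans of $P$. A walk is simple iff its plan is loop-free, and the two satisfy the same colour formulae.

Our first encoding just evaluates the circuit.

**Lemma 1.** *From $H$ one can compute in polynomial time a STRIPS problem $B$ that simulates $H$, in which every precondition is a conjunction of exactly three distinct fluents. In the reachable part of $B$, all transitions into first states of vertex paths use one action $\mathsf{reset}$, and every other state has exactly one incoming transition.*

*Proof.* Let $z_1,\dots,z_n$ be the inputs of the circuit and $z_{n+1},\dots,z_m$ its gates in topological order. We may assume that each colour is output by a separate gate with no other use. Let $y_1,\dots,y_n$ be a buffer. For every wire or buffer bit $z$, the fluents $z^0$ and $z^1$ record its value, and both are false while it has none. The colour fluents are the fluents $z^1$ of the colour gates. We add choice fluents $\mathit{ch}_1,\mathit{ch}_2,\mathit{ch}_3$ and location fluents $\mathit{at}_0,\dots,\mathit{at}_{m+n+1}$.

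An action at location $\ell$ requires $\mathit{at}_\ell$, makes it false, and makes the cyclically next location true. Its other requirements and effects are listed below, with one action for each choice of the parameters $b\in\{0,1\}$, $k\in\{1,2,3\}$ or operand values.

| Location | Also requires | Other effects |
|---|---|---|
| $i-1$, for $1\le i\le n$ | $y_i^b$ | $y_i^b:=\bot$, $z_i^b:=\top$ |
| $i-1$, for $n<i\le m$ | given values of the operands of $z_i$ | record the resulting value of $z_i$ |
| $m$ | nothing | $\mathit{ch}_k:=\top$ |
| $m+i$, for $1\le i\le n$ | $\mathit{ch}_k$ and $z^b$, where $z$ outputs bit $i$ of successor $k$ | $y_i^b:=\top$ |
| $m+n+1$ ($\mathsf{reset}$) | nothing | falsify all wire and choice fluents |

Two fluents that are always true pad the preconditions to size three. Let $[v]$ be the state at location $0$ with $v$ in the buffer and all wire and choice fluents false. The initial state is $[s]$, and the goal is $G_B:=\mathit{at}_m\land\bigwedge_{i\le n}z_i^{t_i}$.

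Starting from $[v]$, exactly one action is enabled at each step until location $m$. This run is $Q_v$. Each choice $k$ then starts a deterministic run to $[w]$, where $w$ is the $k$-th successor of $v$. This is the path of the corresponding arc. Every state before $[w]$ determines $v$, whose bits are held in the buffer or in the inputs. After the choice it also determines $k$. Hence distinct runs merge only through $\mathsf{reset}$. The colour of $v$ becomes true when its gate is evaluated and is erased by $\mathsf{reset}$. ∎

We will replace each step of $B$ by several steps. Call a problem a *refinement* of $B$ if its reachable state graph, including its initial and goal states, arises from that of $B$ by replacing each transition $(\sigma,a)$ with a path of the following form. First come some *early* states, which have the colours of $\sigma$ and belong to this path only. Then come some *late* states, which have the colours of $a(\sigma)$. The late states and the transitions leaving them are shared exactly by the paths of the transitions $(\sigma',a)$ with $a(\sigma')=a(\sigma)$.

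Every refinement of $B$ simulates $H$. Indeed, by Lemma 1, sharing occurs only among $\mathsf{reset}$ transitions into the same state $[v]$, and we can count their late states as the beginning of $Q_v$.

**Making weakening useless.** In a loop-free plan, every action changes the state. An action whose only possible change is $f:=\bot$ therefore tests $f$, even after its precondition has been removed. We use three such tests for the precondition of an action of $B$. A fourth checks that all the steps refer to the same action.

Let $f_{a,1},f_{a,2},f_{a,3}$ be the fluents required by an action $a$ of $B$. The problem $P_H$ has the fluents of $B$, phase fluents $p_0,\dots,p_5$, and a fluent $R_a$ for each action $a$ of $B$. Put $\mathit{free}:=\bigwedge_a\neg R_a$. The effect *phase $i$* makes $p_i$ true and the other phase fluents false. The effect *keep $a$* makes $R_{a'}$ false for every $a'\neq a$ and does not assign $R_a$. The actions are as follows, where $i\in\{1,2,3\}$ and the literal $\neg f_{a,0}$ is omitted.

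| Action | Precondition | Effects |
|---|---|---|
| $\mathsf{select}_a$ | $p_0\land\mathit{free}\land\mathrm{pre}_a$ | phase 1; $R_a:=\top$ |
| $\mathsf{enter}_{a,i}$ | $p_i\land R_a\land\neg f_{a,i-1}$ | phase $i+1$; keep $a$ |
| $\mathsf{test}_{a,i}$ | $p_{i+1}\land R_a\land f_{a,i}$ | phase $i+1$; keep $a$; $f_{a,i}:=\bot$ |
| $\mathsf{write}_a$ | $p_4\land R_a\land\neg f_{a,3}$ | phase 5; keep $a$; $\mathrm{eff}_a$; make true each $f_{a,i}$ not assigned by $\mathrm{eff}_a$ |
| $\mathsf{finish}$ | $p_5$ | phase 0 |
| $\mathsf{release}_a$ | $p_0\land R_a$ | $R_a:=\bot$ |

We identify each state of $B$ with its extension that is in phase 0 and satisfies $\mathit{free}$. The initial state of $P_H$ is that of $B$, and its goal is $G_B\land p_0\land\mathit{free}$. The rhythm is enforced by the following formula $\rho$, which does not depend on $H$:

$$\begin{aligned}
\mathit{round}:={}&\bigcirc p_1\land\bigcirc^2p_2\land\bigcirc^3p_2\land\bigcirc^4p_3\land\bigcirc^5p_3\\
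&\land\bigcirc^6p_4\land\bigcirc^7p_4\land\bigcirc^8p_5\land\bigcirc^9p_0\land\bigcirc^{10}p_0,\\
\rho:={}&\mathit{round}\land\Box\bigl(\mathit{round}\to\bigcirc^{10}(\mathit{round}\lor\neg{\bigcirc}\top)\bigr).
\end{aligned}$$

**Lemma 2.** *The STRIPS problem $P_H$ simulates $H$, and all its plans satisfy $\rho$. Moreover, every loop-free plan of $P_H^\top$ that satisfies $\rho$ is a plan of $P_H$.*

*Proof.* At a state $\sigma$ of $B$, the enabled actions of $P_H$ are the actions $\mathsf{select}_a$ with $\sigma\models\mathrm{pre}_a$. Each starts the forced sequence

$$\mathsf{select}_a,\ \mathsf{enter}_{a,1},\ \mathsf{test}_{a,1},\ \mathsf{enter}_{a,2},\ \mathsf{test}_{a,2},\ \mathsf{enter}_{a,3},\ \mathsf{test}_{a,3},\ \mathsf{write}_a,\ \mathsf{finish},\ \mathsf{release}_a,$$

which ends in $a(\sigma)$. We call it the *round* of $a$. Each of its first seven inner states determines $\sigma$, $a$ and the position in the round. The other two consist of the values that $a(\sigma)$ gives to the fluents of $B$, together with $R_a$ and a phase. No colour fluent is tested, so $P_H$ is a refinement of $B$ and simulates $H$. Its plans are nonempty sequences of rounds, and hence satisfy $\rho$.

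Now take a loop-free plan of $P_H^\top$ that satisfies $\rho$. Exactly one phase fluent is true in each of its states. The plan splits into blocks of ten actions, which produce the phases $1,2,2,3,3,4,4,5,0,0$. Suppose that a block starts at a state $\sigma$ of $B$. We show that it is the round of an action enabled at $\sigma$, and the claim follows by induction.

1. The first action produces phase 1, so it is some $\mathsf{select}_a$. No later action of the block is a selection. Thus no $R_{a'}$ with $a'\ne a$ becomes true, and $R_a$ cannot be restored once it is false.
2. The tenth action leads from phase 0 to phase 0, so it is $\mathsf{finish}$ or a release. It changes the state, so it is $\mathsf{release}_a$ and $R_a$ is true before it. Hence $R_a$ is true after each of the first nine actions.
3. Consequently, none of actions 2 to 9 is $\mathsf{release}_a$ or has an effect *keep $a'$* with $a'\ne a$. None of them is another release, as that would not change the state. The phases now show that action 8 is $\mathsf{write}_a$ and action 9 is $\mathsf{finish}$. They also show that actions $2i$ and $2i+1$ belong to $\{\mathsf{enter}_{a,i},\mathsf{test}_{a,i}\}$ for $i=1,2,3$.
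4. Action $2i+1$ changes neither the phase nor any $R$ fluent, yet it changes the state. So it is $\mathsf{test}_{a,i}$, and $f_{a,i}$ is true before it. Action $2i$ is therefore $\mathsf{enter}_{a,i}$. No earlier action of the block makes a fluent of $B$ true, so $f_{a,i}$ holds in $\sigma$.

Thus $\sigma\models\mathrm{pre}_a$, and the block is the round of $a$. ∎

Editing $P_H$ now amounts to deleting parts of $H$.

**Lemma 3.** *Let $\chi$ be a colour formula. Under the loop-free reading and $C_{\mathit{act}}$, the following are equivalent.*

1. *The problem $P_H$ has a $\forall$-solution for $\rho\land\chi$ of cost at most $K$.*
2. *There is a set $D$ of at most $K$ vertices and arcs of $H$ such that some simple $s$–$t$ path avoids $D$, and every such path satisfies $\chi$.*

*Proof.* Given $D$, disable one transition of $Q_x$ for each reachable $x\in D$. The remaining loop-free plans correspond to the simple $s$–$t$ paths that avoid $D$, and they satisfy $\rho$.

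Conversely, let $P'$ be a solution of cost at most $K$. Let $D$ contain each $x$ for which $P'$ disables a transition of $Q_x$. Then $|D|\le K$. A loop-free plan of $P'$ exists and satisfies $\rho$. By Lemma 2 it is a plan of $P_H$, so it gives a simple $s$–$t$ path that avoids $D$. Every such path in turn gives a loop-free plan of $P'$, and so satisfies $\chi$. ∎

**The graph of a formula.** For a succinct 3CNF $\varphi$ and $E\le N$, the graph $H(\varphi,E)$ has three parts. Its source is $s=u_0$, and vertices are uncoloured unless stated otherwise.

- The *selector* has, for $i<E$ and $b\in\{0,1\}$, the paths
$$u_i\to v_{i,b}\to w_{i,b}\to u_{i+1},\qquad v_{i,b}\to q_{i,b}\to t,\qquad w_{i,b}\to q'_{i,b}\to g_{i,1-b}.$$
All vertices $q_{i,b}$ and $q'_{i,b}$ have colour $r$.
- The *assignment part* starts at $e_0=u_E$. For $i<N$ and $b\in\{0,1\}$, it has the *branch*
$$e_i\to g_{i,b}\to d_{i,b,0}\to h_{i,1-b,0}\to d_{i,b,1}\to\dots\to h_{i,1-b,M-1}\to d_{i,b,M}\to e_{i+1}$$
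and the *exit* $g_{i,b}\to t$. All vertices $d_{i,b,j}$ have colour $\alpha$, and $e_N$ has colour $\mu$.
- The *clause part* has the arcs $e_N\to c_0$ and $c_M\to t$. For each literal $(i,b)$ that occurs in clause $j$, it has the path $c_j\to h_{i,b,j}\to c_{j+1}$. All vertices $c_j$ have colour $\beta$.

Every vertex has at most three successors. The last two parts share the vertices $h_{i,b,j}$, and the branch for $x_i=b$ occupies those of the literal it makes false.

**Lemma 4.** *The simple $e_0$–$t$ paths that satisfy $\mathit{acc}$ are exactly those that follow the branches of a satisfying assignment $\nu$ of $\varphi$ and then cross the clause part through literals true under $\nu$.*

*Proof.* A path that satisfies $\mathit{acc}$ reaches $e_N$ without meeting $\beta$. On the way it takes no exit and leaves every shared vertex towards a $d$-vertex. So it follows one complete branch for each variable, which defines $\nu$. After $e_N$ it avoids $\alpha$, so it leaves every shared vertex towards a $c$-vertex. It therefore passes through one literal of each clause. The vertex $h_{i,b,j}$ is still unused at that point iff $\nu(x_i)=b$, so simplicity forces these literals to be true. Conversely, every path of the stated form is simple and satisfies $\mathit{acc}$. ∎

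## 6 The Exact Hardness of Finding Scenarios

Table 1 collects the results. Its four PSPACE entries are Theorems 2–4 of Gigante et al. (2025), read over unrestricted plans. We prove the other eight, and end with the two that answer their open question.

| Reading | Kind | $C_{\mathit{init}}$ | $C_{\mathit{goal}}$ | $C_{\mathit{act}}$ |
|---|---|---|---|---|
| unrestricted | $\exists$ | PSPACE | PSPACE | **NEXP** (Thm 2) |
| unrestricted | $\forall$ | PSPACE | PSPACE | **NEXP** (Thm 3) |
| loop-free | $\exists$ | **NEXP** (Thm 1) | **NEXP** (Thm 1) | **NEXP** (Thm 1) |
| loop-free | $\forall$ | **coNEXP** (Thm 1) | **coNEXP** (Thm 1) | **NEXP$^{\mathrm{NP}}$** (Thm 4) |

*Table 1: Each problem is complete for the class shown, with the formula in the input and the budget in binary.*

Under the loop-free reading, it is already hard to tell whether any edit is needed.

**Theorem 1.** *The problem $\mathrm{CSEP}^{\mathrm{lf}}_\exists(C)$ is **NEXP-complete** for $C\in\{C_{\mathit{init}},C_{\mathit{goal}},C_{\mathit{act}}\}$. The problem $\mathrm{CSEP}^{\mathrm{lf}}_\forall(C)$ is **coNEXP-complete** for $C\in\{C_{\mathit{init}},C_{\mathit{goal}}\}$. In each case, hardness holds for STRIPS problems, $K=0$ and a fixed formula.*

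*Proof.* Let $H=H(\varphi,0)$. By Lemmas 2 and 4, $P_H$ has a loop-free plan that satisfies $\mathit{acc}$ iff $\varphi$ is satisfiable. It always has a plan, given by $e_0\to g_{0,0}\to t$. The instances $(P_H,\mathit{acc},0)$ and $(P_H,\neg\mathit{acc},0)$ therefore prove the existential and universal lower bounds.

For the existential upper bounds, guess the modified problem as an explicit table, together with a loop-free plan. Both have exponential size, and the cost and the formula can be checked in exponential time.

For the universal problems, we give exponential certificates of negative instances. Under $C_{\mathit{init}}$ there are at most $2^{|F|}$ candidates within the budget. Graph search identifies the solvable ones, and for each of those we guess a loop-free plan that violates $\psi$.

Under $C_{\mathit{goal}}$, view goals as sets of states. Let $\mathit{Reach}$ be the set of reachable states, and let $\mathit{Bad}$ be the set of last states of loop-free executions that violate $\psi$. Neither set depends on the goal. A goal gives a $\forall$-solution iff it meets $\mathit{Reach}$ and avoids $\mathit{Bad}$. The least cost of a goal that meets $\mathit{Reach}$ and avoids a set $S$ is

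$$\mathrm{cost}(S)=\begin{cases}
|G\cap S| & \text{if } G\cap\mathit{Reach}\not\subseteq S,\\
\infty & \text{if } \mathit{Reach}\subseteq S,\\
|G\cap S|+1 & \text{otherwise.}
\end{cases}$$

Enlarging $S$ cannot lower this value. Hence the instance is negative iff $\mathrm{cost}(S)>K$ for some $S\subseteq\mathit{Bad}$. We guess $S$ and one violating execution for each of its elements. ∎

We turn to unrestricted plans. As Example 3 suggests, a plan can buy a literal once and use it for many clauses.

**Theorem 2.** *The problem $\mathrm{CSEP}^{\mathrm{all}}_\exists(C_{\mathit{act}})$ is **NEXP-complete**, even for STRIPS problems.*

*Proof.* For membership, guess the set of enabled transitions and check its cost. Then search the product of the resulting state graph with an automaton for $\psi$. All these objects have exponential size.

For hardness, let $\varphi$ be padded. We use $n$ *data fluents*, which hold a clause number $J$, a literal $\Lambda$, and the gate values of a circuit checking that $\Lambda$ occurs in clause $J$. The propositional formula $\mathit{ok}$ says that all gate values are correct and the output is true. There is one further fluent $\mathit{paid}$, and it is the only fluent that is true initially. The formula $\mathit{clean}$ says that all fluents outside $\Lambda$, including $\mathit{paid}$, are false. Let $\sigma_\lambda$ be the clean state with $\Lambda=\lambda$.

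For each data fluent $f$ and truth value $b$, an action with precondition $\top$ sets $f:=b$ and $\mathit{paid}:=\bot$. The action $\mathsf{pay}$ has a contradictory precondition and the single effect $\mathit{paid}:=\top$. The goal is $\top$ and the budget is $N$. With $L=2n+1$, define

$$\begin{aligned}
\mathit{block}&:=\mathit{paid}\land\bigcirc^n\mathit{ok}\land\bigcirc^{2n}\mathit{clean}\land\bigcirc^L\mathit{paid}\land\bigwedge_{f\in\Lambda}(\bigcirc^nf\leftrightarrow\bigcirc^{2n}f),\\
\psi&:=\mathit{block}\land\bigcirc^n(J=0)\land\Box\Bigl(\bigl(\mathit{block}\land\bigcirc^n(J\neq M-1)\bigr)\to\bigl(\mathit{inc}\land\bigcirc^L\mathit{block}\bigr)\Bigr).
\end{aligned}$$

Here $\mathit{inc}$ says that the value of $J$ after $n+L$ steps is one more than its value after $n$ steps. It is a Boolean combination, of polynomial size, of the formulae $\bigcirc^nf$ and $\bigcirc^{n+L}f$ for the bits $f$ of $J$.

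Suppose that a modified problem of cost at most $N$ has a plan satisfying $\psi$. By induction on $j<M$, the formula $\mathit{block}$ holds at position $jL$, and $J=j$ at position $jL+n$. The state at position $jL+2n$ is thus $\sigma_\lambda$ for a literal $\lambda$ of clause $j$. The next action makes $\mathit{paid}$ true, so $(\sigma_\lambda,\mathsf{pay})$ has been enabled. Distinct literals give distinct transitions. Hence at most $N$ literals meet all the clauses, and $\varphi$ is satisfiable.

Conversely, given a satisfying assignment, enable $(\sigma_\lambda,\mathsf{pay})$ for its $N$ true literals. For $j=0,\dots,M-1$, use $n$ actions to write $j$, a true literal of clause $j$ and the correct gate values. Use $n$ more to rewrite $\Lambda$ unchanged and erase the other data fluents, and then apply $\mathsf{pay}$. In this plan $\mathit{block}$ holds exactly at the positions $jL$ with $j<M$, and $\psi$ is satisfied. ∎

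For universal scenarios over unrestricted plans, the automaton replaces the NP oracle. We give two matching lower bounds. The first follows from Lemma 2. The second uses a much simpler formula, and prevents shortcuts by turning illegal states into goal states that violate it.

**Theorem 3.** *The problem $\mathrm{CSEP}^{\mathrm{all}}_\forall(C_{\mathit{act}})$ is **NEXP-complete**. Under either reading, NEXP-hardness holds in each of the following cases:*

1. *for STRIPS problems and the fixed formula $\rho\land\mathit{acc}$, even if one only asks whether a scenario exists at any cost;*
2. *for the formula $\Box\Diamond p$, with an arbitrary propositional goal.*

*Proof.* For membership, guess the set of enabled transitions. Check its cost and check that a goal state is reachable. Then search the product with an automaton for $\neg\psi$, and accept if no violating plan exists. These checks are deterministic and take exponential time.

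*Case 1.* Let $H=H(\varphi,0)$, and give $P_H$ the budget $|A|\,2^{|F|}$, which allows every modification. If a $\forall$-solution exists, its shortest plan is loop-free and satisfies $\rho\land\mathit{acc}$. By Lemmas 2 and 4, $\varphi$ is satisfiable. Conversely, if $\varphi$ is satisfiable, $P_H$ has a loop-free plan $\pi$ that satisfies $\rho\land\mathit{acc}$. Disable every transition outside $\pi$. The only goal state on $\pi$ is its last state, so $\pi$ is the only remaining plan.

*Case 2: construction.* Let $\varphi$ be padded, and put $K=3M+N$. Define a graph $H'$ with $s=c_0$ and $t=c_M$. For $j<M$ and $k\in\{1,2,3\}$, it has the arcs

$$c_j\to v_{j,k}\to c_{j+1},\qquad v_{j,k}\to q_{j,k},\qquad v_{j,k}\to\lambda_{j,k}.$$

Each literal is a single vertex shared by all its occurrences. The literals and the vertices $q_{j,k}$ have colour $r$.

Take the problem $B$ of Lemma 1 for $H'$. Add the fluent $p$, a *token* fluent $\mathit{idle}$, and token fluents $T_a,T'_a$ for each action $a$. Of these, only $\mathit{idle}$ is true initially. Replace each action $a$ by three actions:

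- $\mathsf{begin}_a$ moves the token from $\mathit{idle}$ to $T_a$, and also requires $\mathrm{pre}_a$;
- $\mathsf{do}_a$ moves it from $T_a$ to $T'_a$, and also has the effects $\mathrm{eff}_a$;
- $\mathsf{end}_a$ moves it from $T'_a$ to $\mathit{idle}$.

A move requires its source token, makes that token false, makes its target token true, and sets $p:=\bot$. With the goal $\mathit{idle}\land G_B$, this is a refinement $P^\circ$ of $B$, so it simulates $H'$.

Let $\mathit{legal}$ say that exactly one token is true and that $T_a\to\mathrm{pre}_a$ holds for every $a$. Obtain $P$ from $P^\circ$ by adding an action $\mathsf{stop}$ with precondition $\mathit{idle}\land G_B$ and effect $p:=\top$, and by taking the goal

$$(p\land\mathit{idle}\land G_B)\ \lor\ \bigl(\neg p\land(r\lor\neg\mathit{legal})\bigr).$$

Call the states that satisfy the second disjunct *traps*. On finite traces, $\Box\Diamond p$ says that $p$ holds in the last state. Under either reading, a modification of $P$ is therefore a $\forall$-solution iff it is solvable and no trap is reachable.

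*Case 2: from assignments to solutions.* Given a satisfying assignment, choose in each clause $j$ a position $k_j$ whose literal is true. Disable the first transition of $Q_x$ for the $2M$ vertices $x=v_{j,k}$ with $k\neq k_j$, for the $M$ vertices $x=q_{j,k_j}$, and for the at most $N$ chosen literals $x$. All reachable states are then legal and falsify $r$. The path through the vertices $v_{j,k_j}$, followed by $\mathsf{stop}$, gives a plan.

*Case 2: from solutions to assignments.* Let $P'$ be a solution of cost at most $K$, and take one of its plans. For a state $\sigma$, let $\sigma^-$ be $\sigma$ with $p$ made false. We claim that the states $\sigma^-$ along the plan, with consecutive repetitions dropped, form an execution of $P^\circ$, and that all of them are reachable in $P'$.

The claim holds for the initial state, and $\mathsf{stop}$ does not change $\sigma^-$. Suppose that a move $o$ is applied at $\sigma$. By induction, exactly one token is true in $\sigma$. The state $o(\sigma)=o(\sigma^-)$ falsifies $p$ and is reachable in $P'$, so it is legal. The token of $\sigma$ must then be the source or the target of $o$, as otherwise two tokens would be true afterwards.

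- If it is the source, then $o$ is enabled at $\sigma^-$ in $P^\circ$. For $\mathsf{begin}_a$, this follows from the legality of $o(\sigma)$.
- If it is the target, then $o(\sigma)=\sigma^-$. For $\mathsf{do}_a$, this holds because a reachable state of $P^\circ$ with token $T'_a$ already agrees with $\mathrm{eff}_a$.

This proves the claim. The plan does not end in a trap, so the execution ends in $\mathit{idle}\land G_B$. It thus corresponds to an $s$–$t$ path of $H'$, through vertices $v_{j,k_j}$. Consider the following detours from that path:

- $c_j\to v_{j,k}\to q_{j,k}$, for each $j$ and each $k\neq k_j$;
- $v_{j,k_j}\to q_{j,k_j}$, for each $j$;
- one arc $v_{j,k_j}\to\lambda$ for each literal $\lambda$ in $Z=\{\lambda_{j,k_j}:j<M\}$.

Each detour gives a path in $P$ from a state reachable in $P'$ to a trap, so $P'$ disables one of its transitions. These paths share no transition. Hence $3M+|Z|\le K$, that is, $|Z|\le N$. Since $Z$ meets every clause, $\varphi$ is satisfiable. ∎

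We can now treat the problem exactly as Gigante et al. define it. The selector forces a solution to spend its whole budget on choosing values for the first $E$ variables. A violating loop-free plan then survives precisely when these values extend to a model of $\varphi$.

**Theorem 4.** *The problem $\mathrm{CSEP}^{\mathrm{lf}}_\forall(C_{\mathit{act}})$ is **NEXP$^{\mathrm{NP}}$-complete**. Hardness holds for STRIPS problems and the fixed formula $\rho\land\Box\neg r\land\neg\mathit{acc}$.*

*Proof.* The upper bound is due to Gigante et al. (2025, Theorem 6), and we recall the reason. Guess the enabled transitions, and check the cost and solvability. Then pass the explicit state graph to an NP oracle, asking whether some simple path from $I$ to a goal state violates $\psi$.

For hardness, take an instance $(\varphi,E)$ of Proposition 1(2). Let $H=H(\varphi,E)$, $\chi=\Box\neg r\land\neg\mathit{acc}$ and $K=3E$. It suffices to show that a set $D$ as in Lemma 3 exists iff some assignment $\xi$ to $x_0,\dots,x_{E-1}$ has no satisfying extension.

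Suppose that $\xi$ has no satisfying extension, and put

$$D=\{v_{i,1-\xi_i},\ q_{i,\xi_i},\ g_{i,1-\xi_i}: i<E\}.$$

An $s$–$t$ path that avoids $D$ must go from $u_i$ to $v_{i,\xi_i}$ and then to $w_{i,\xi_i}$. It continues to $u_{i+1}$, because $q'_{i,\xi_i}$ can reach $t$ only through the deleted vertex $g_{i,1-\xi_i}$. So it crosses the whole selector. No arc leads back into the selector, and hence the path never meets $r$. If it were simple and satisfied $\mathit{acc}$, Lemma 4 would give a model $\nu$ of $\varphi$ whose vertices $g_{i,\nu(x_i)}$ all lie outside $D$. This model would extend $\xi$, which is impossible. Thus all simple $s$–$t$ paths that avoid $D$ satisfy $\chi$. One such path exists: cross the selector and take $e_0\to g_{0,b}\to t$ for some $g_{0,b}\notin D$.

Conversely, let $D$ be as in Lemma 3, and let $\pi$ be a simple $s$–$t$ path that avoids it. Since $\pi$ avoids $r$, it crosses the whole selector, through vertices $v_{i,\xi_i}$ and $w_{i,\xi_i}$ that define an assignment $\xi$. For each $i<E$, with $b=\xi_i$, consider the three detours

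$$u_i\to v_{i,1-b}\to q_{i,1-b}\to t,\qquad v_{i,b}\to q_{i,b}\to t,\qquad w_{i,b}\to q'_{i,b}\to g_{i,1-b}\to t.$$

Following $\pi$ to the start of a detour and then taking the detour gives a simple $s$–$t$ path that violates $\chi$. This path must meet $D$. As $\pi$ avoids $D$, the set $D$ contains an arc or an inner vertex of the detour. No two of the $3E$ detours share an arc or an inner vertex, and $|D|\le3E$. Therefore $D$ contains nothing but arcs and inner vertices of detours.

Suppose now that a model $\nu$ of $\varphi$ extends $\xi$. Follow $\pi$ to $e_0$, and continue along a path given by Lemma 4 for $\nu$. The result is simple and satisfies $\mathit{acc}$. Its selector part avoids $D$ because $\pi$ does. Its remainder avoids $D$ because it uses no exit and no vertex $g_{i,1-\xi_i}$ with $i<E$. This contradicts the choice of $D$, so $\xi$ has no satisfying extension. ∎

Theorems 2–4 use binary budgets, and Theorem 2 uses a formula that grows with the input. Our last result shows what happens without these features.

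**Proposition 2.**

1. *With $K$ in unary, $\mathrm{CSEP}^{\mathrm{all}}_\exists(C_{\mathit{act}})$ and $\mathrm{CSEP}^{\mathrm{all}}_\forall(C_{\mathit{act}})$ belong to PSPACE, and $\mathrm{CSEP}^{\mathrm{lf}}_\forall(C_{\mathit{act}})$ is coNEXP-complete.*
2. *For every fixed $\psi$, $\mathrm{CSEP}^{\mathrm{all}}_\exists(C_{\mathit{act}})$ belongs to PSPACE, even with $K$ in binary.*

*Proof.* With $K$ in unary, a list of at most $K$ edits has polynomial size, and so does the modified problem. Under the unrestricted reading, we enumerate these lists and test each candidate in polynomial space. Under the loop-free reading, there are only exponentially many candidates, so the argument for $C_{\mathit{init}}$ in Theorem 1 gives membership in coNEXP. The lower bound of that theorem also applies, since it uses $K=0$.

For the second item, fix a deterministic automaton for $\psi$. The *type* of a position in an execution consists of the current values of the propositions of $\psi$ and the automaton state after reading the trace up to that position. The number $\kappa$ of types is constant. The next type depends only on the current type and the action.

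If any solution exists, then $P^\top$ has a plan that satisfies $\psi$. Take a shortest one, and mark for each fluent the last action that assigns it. A stretch of unmarked actions between two positions of equal type could be removed without changing the last state or the last type. Hence the plan has fewer than $\kappa(|F|+1)$ actions, and enabling its transitions costs less than this number. We may therefore cap $K$ at $\kappa(|F|+1)$ and apply the first item. ∎

## 7 Discussion

With binary budgets, the NEXP$^{\mathrm{NP}}$ bound of Gigante et al. is tight for their loop-free definition, and it improves to a tight NEXP bound once loops are allowed. The difference comes from verification. Finding a violating walk in an explicit graph is a reachability question, whereas finding a violating simple path is NP-complete.

Our results also determine the scope of their PSPACE bounds. Those for initial states and goals hold for unrestricted plans. They do not carry over to loop-free plans unless PSPACE = NEXP, so discarding loops does lose generality. Their Theorem 5, on existential scenarios for preconditions, minimises the number of *uses* of newly enabled transitions. Example 3 shows that this can exceed the number of edits. The two numbers agree on loop-free plans, but the LTL$_f$ encoding used in that proof does not enforce loop-freeness. By Theorems 1 and 2, the stated bound cannot be restored for binary budgets unless PSPACE = NEXP.

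Their broader conclusion, that scenarios are often no harder to find than plans, holds in a clearly delimited setting. If loops are allowed and the budget is unary, all six problems belong to PSPACE, including the one they left open.

## 8 Future work

A natural next step is to classify the universal problem for every fixed formula. Theorem 3 shows that $\Box\Diamond p$ is already hard when goals are arbitrary. For conjunctive goals, our proofs rely on the counting done by $\rho$, and we do not know whether formulae without the next operator suffice. It would also be useful to find restrictions on domains that keep optimal scenarios polynomially cheap, since Proposition 2 would then give polynomial-space algorithms for unrestricted plans.
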